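\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsubsection}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{x_\star}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\FLD}{\mathfrak{F}_{L,D}}

\begin{document}

\title{On Random Rounding and Acceleration at Minimal Query Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies smooth convex minimization when gradients can only be evaluated at low-precision points. Writing down a solution of relative accuracy $\epsilon$ takes $\frac12\log_2(1/\epsilon)-O(1)$ bits per coordinate. Suppose every query point is held to this precision, up to $O(1)$ further bits. Standard inexact and stochastic analyses then give only the $O(1/\epsilon)$ complexity of gradient descent, and we verify that in high dimension no deterministic method improves on it by more than a logarithmic factor. Our main result is that a randomized method reaches expected accuracy $\epsilon$ with $O(1/\epsilon^{4/5})$ gradients, in every dimension. The method rounds each query to a fresh, randomly shifted grid, averages blocks of gradient steps, and extrapolates between blocks. The shifts come from a shared seed, and the method's internal arithmetic is exact. The proof shows that random rounding errors do not accumulate in gradient descent and affect its mean trajectory only at second order. We do not know whether the exponent $4/5$ is optimal.
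\end{abstract}

\section{Introduction}
A common reason to study gradient descent, rather than a momentum method, is its small memory footprint. Luner and Grimmer~\cite{LG} showed that averaging cannot improve its worst case for several standard stepsizes, whereas one final extrapolation gives a lower-order improvement. They suggested that extrapolation, paired with the silver stepsizes of~\cite{AP}, may be the method of choice when only one vector fits in memory. The limits of these tools are now better understood. The silver exponent is optimal for the last iterate under predetermined stepsizes~\cite{JH,YL}, and periodic extrapolation improves the constant for fixed stepsizes~\cite{Liu}.

These results treat vectors as exact. When memory is scarce, the number of bits in a vector matters as well. We focus on the one vector that no first-order method can do without, the point at which the gradient is evaluated, and allow it $b$ bits per coordinate. Any bound on total memory imposes this restriction. It also arises by itself when gradients are computed on a quantized copy of a model, or by a worker that keeps no state between messages.

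Let $f\colon\R^d\to\R$ be convex and $L$-smooth, with a minimizer of norm at most $D$. Guaranteeing an objective gap of $\epsilon LD^2$ requires $b\geq\frac12\log_2(1/\epsilon)-2$, simply to describe the output (Proposition~\ref{prop:floor}). We call $b=\frac12\log_2(1/\epsilon)+O(1)$ \emph{minimal precision}. Gradient descent with rounded queries keeps its $O(1/\epsilon)$ complexity at this precision, while the standard guarantee for Nesterov's method accumulates the rounding errors~\cite{DGN}. This leads to a first question:
\begin{quote}
\emph{Can any deterministic combination of long steps, momentum, averaging and extrapolation polynomially improve on gradient descent at minimal precision?}
\end{quote}
In high dimension, none can. We give a short proof in Section~\ref{sec:det}, as a benchmark for what follows.

Randomizing the rounding does not appear to help. An unbiased rounding error of norm $\sigma$ perturbs the gradient by up to $L\sigma$. Optimal methods for general stochastic gradients then have an error term $L\sigma D/\sqrt N$ after $N$ queries~\cite{Lan}. At minimal precision $\sigma\approx\sqrt\epsilon D$, so this term again demands $N\approx1/\epsilon$. Our main question is whether that barrier is real:
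\begin{quote}
\emph{Can a randomized method polynomially improve on gradient descent at minimal precision?}
\end{quote}
The answer is yes. Noise in the query point produces gradient noise only where $f$ has curvature, and the same curvature pulls the iterates back. As a result, the variance of gradient descent stays bounded for all time, on every smooth convex function. A block of gradient steps is therefore as accurate as a minibatch of the same size, while making polynomially more progress. Averaging within blocks and extrapolating between them turns this into a faster rate.

Several lines of work are close to ours. Devolder, Glineur and Nesterov~\cite{DGN} treat gradients at shifted points as an inexact oracle, and we use their notion of inexactness for the mean trajectory. Accelerating a randomly smoothed objective is the approach of Duchi et al.~\cite{DBW}, and applying momentum to blocks of stochastic gradient steps is analyzed by Khaled et al.~\cite{Khaled}. Both analyses retain a $1/\sqrt N$ noise term. Up to a change of variables, our inner iteration is the anticorrelated noise injection of Orvieto et al.~\cite{Orvieto}, who saw in a model problem that such noise does not diffuse. That the mean of stochastic gradient descent is more accurate than its iterates is known under strong convexity and higher-order smoothness~\cite{DDB}, and has been used for low-precision training~\cite{SWALP}. We need neither assumption, and rely instead on the martingale coupling technique of Eldan, Mikulincer and Zhai~\cite{EMZ}. Finally, tradeoffs between total memory and queries have been studied for nonsmooth problems~\cite{MSSV,WS}, and the quantization of gradients, as opposed to query points, is studied in~\cite{LKH,MT}.

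\subsection{Our Contributions}
Let $\FLD$ denote the convex $L$-smooth functions on $\R^d$ with a minimizer of norm at most $D$. A \emph{$b$-bit method} takes each query, and its output, from a set of at most $2^{bd}$ points. These sets may depend on the iteration and on a random seed, but not on $f$. Our main result, proved in Section~\ref{sec:rand}, is the following.

\begin{theorem}[Informal, Random Rounding Accelerates at Minimal Precision]\label{thm:introA}
For every $d$, $b$ and $N$, there is a randomized $b$-bit method with $N$ queries whose output $q$ satisfies, for every $f\in\FLD$,
\[
\E f(q)-\min f=O\left(LD^2\left(\frac1{N^2}+\frac{2^{-6b/7}}{N^{5/7}}+4^{-b}\right)\right).
\]
The implied constant is universal. In particular, $\frac12\log_2(1/\epsilon)+O(1)$ bits per coordinate and $O(1/\epsilon^{4/5})$ queries suffice for an expected gap of $\epsilon LD^2$.
\end{theorem}

The benchmark below shows that this is a polynomial separation between randomized and deterministic methods.

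\begin{theorem}[Informal, Deterministic Rounding Does Not]\label{thm:introB}
In sufficiently high dimension, every deterministic $b$-bit method with $N$ queries has worst-case gap $\Omega\big(LD^22^{-b}/\sqrt{(b+2)N}\big)$. At minimal precision, it needs $\Omega\big(1/(\epsilon\log(1/\epsilon))\big)$ queries.
\end{theorem}

\begin{remark}[What is counted]
Theorem~\ref{thm:introA} bounds the precision of the queries and the output. It does not bound total memory, since the method keeps a constant number of exact vectors. Its seed is free of charge, is independent of $f$, and is available when a query is decoded.
\end{remark}

\paragraph{Outline.} Section~\ref{sec:prelim} defines the model and the rounding scheme. Section~\ref{sec:det} proves the deterministic benchmark. Section~\ref{sec:rand} presents and analyzes our method. Section~\ref{sec:ext} treats strongly convex functions and lists what remains open.

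\section{Preliminaries and Low-Precision Methods}\label{sec:prelim}
All vector norms are Euclidean. For convex $L$-smooth $f$ and all $x,y$, we use the standard inequalities
\begin{align}
0\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle&\leq\tfrac L2\|y-x\|^2\ ,\label{eq:smooth}\\
\langle\nabla f(x)-\nabla f(y),x-y\rangle&\geq\tfrac1L\|\nabla f(x)-\nabla f(y)\|^2\ .\label{eq:coco}
\end{align}

Fix $b\geq0$ and an integer $N\geq1$. A $b$-bit method with $N$ queries knows $d$, $L$ and $D$, and draws a seed independently of $f$. The seed determines \emph{codebooks} $\mathcal C_1,\dots,\mathcal C_{N+1}\subset\R^d$, each with at most $2^{bd}$ points. For $t=1,\dots,N$, the method selects $q_t\in\mathcal C_t$ and receives $f(q_t)$ and $\nabla f(q_t)$. It then reports $q_{N+1}\in\mathcal C_{N+1}$. Each $q_t$ may be any measurable function of the seed and the earlier answers. The method is deterministic if the seed takes only one value.

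Any method that retains at most $bd$ bits between queries, in the sense of~\cite{WS}, is a $b$-bit method. The volume argument used there gives the following floor.

\begin{proposition}\label{prop:floor}
Every $b$-bit method has $\sup_{f\in\FLD}\big(\E f(q_{N+1})-\min f\big)\geq LD^24^{-b}/16$.
\end{proposition}
\begin{proof}
Take $f(x)=\frac L2\|x-\xs\|^2$ with $\xs$ uniform in the ball of radius $D$. For each seed, the balls of radius $2^{-b-1}D$ around $\mathcal C_{N+1}$ cover at most a fraction $2^{-d}\leq1/2$ of that ball. Whenever $\xs$ is uncovered, the gap is at least $LD^24^{-b}/8$.
\end{proof}

\subsection{Random Rounding as a Perturbed Oracle}\label{sec:round}
Fix $s>0$ and put $\sigma=s\sqrt d$. We consider perturbations of the form
\begin{equation}\label{eq:eta}
\eta=s\big(\xi+\psi(\xi')\big)\ ,
\end{equation}
where $\xi,\xi'$ are independent standard Gaussian vectors in $\R^d$ and $\psi\colon\R^d\to\R^d$ is $1$-Lipschitz with $\E\psi(\xi')=0$. The choice $\psi=0$ gives Gaussian noise. In general, $\eta$ is a $\sqrt2s$-Lipschitz function of $(\xi,\xi')$. It has mean zero, and $\E\|\eta\|^2\leq2\sigma^2$ by Lemma~\ref{lem:couple}(i) below.

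A \emph{perturbed query} at $x$ returns $\nabla f(x+\eta)$ for a fresh independent copy of $\eta$. A perturbation can never be reused. Define
\[
F(x):=\E f(x+\eta)\ .
\]
This function is convex and $L$-smooth, and~\eqref{eq:smooth} gives
\begin{equation}\label{eq:Ff}
f\leq F\leq f+L\sigma^2\ .
\end{equation}

Perturbed queries can be produced by classical dithered quantization~\cite{Schuchman}. Draw $w$ uniformly from $[0,1)^d$, draw an independent standard Gaussian $\xi$, and set
\begin{equation}\label{eq:Q}
Q(x):=\text{the point of the grid }s(\mathbb Z^d+w)\text{ nearest to }x+s\xi\ .
\end{equation}
For any fixed $x$ and $\xi$, the vector $Q(x)-x-s\xi$ is uniform on $s[-\frac12,\frac12]^d$. Hence $Q(x)-x$ has the law~\eqref{eq:eta} with $\psi(\xi')_i=\Phi(\xi'_i)-\frac12$, where $\Phi$ is the standard normal distribution function. This law does not depend on $x$. If $(w,\xi)$ is redrawn each time, the rounding errors are thus independent copies of $\eta$, even when the rounded points are chosen adaptively.

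\section{Deterministic Methods Do Not Accelerate at Minimal Precision}\label{sec:det}
We prove the benchmark for any method whose number of seeds is small compared with the dimension.

\begin{theorem}\label{thm:lower}
Fix $b\geq0$ and integers $N,M\geq1$, and let $d$ be sufficiently large in terms of these. For every $b$-bit method with $N$ queries whose seed takes at most $M$ values, there is an $f\in\FLD$ such that, for every seed,
\[
f(q_{N+1})-\min f\geq\frac{LD^2\,2^{-b}}{1400\sqrt{(b+2)(N+1)}}\ .
\]
\end{theorem}

The construction is a resisting oracle built from a smoothed maximum, in the manner of~\cite{GN}. By rescaling, take $L=D=1$. Set
\[
T=N+1,\qquad\theta=\frac1{\sqrt{2(b+2)}}\leq\frac12,\qquad\tau=\frac{2^{-b-3}}{30},\qquad\varepsilon=\frac{\tau\theta}{4\sqrt T}\ .
\]
Draw a uniform unit vector $r_0$, and let $V_0=\R r_0$ and $p_0(y)=\frac12-\langle r_0,y\rangle$. We run the method with all of its seeds at once. In round $t=1,\dots,T$, each run proposes a point $q_t$. Let $E_t$ be the span of the projections of these points onto $V_{t-1}^\perp$, and let $P_t$ be the orthogonal projection onto $E_t$. Draw $r_t$ uniformly from the unit sphere of $(V_{t-1}+E_t)^\perp$, and define
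\begin{align*}
V_t&=V_{t-1}+E_t+\R r_t\ ,&p_t(y)&=\|P_ty\|-\theta\langle r_t,y\rangle\ ,\\
g_t(y)&=\max\big\{-\varepsilon,\tfrac\tau2p_0(y),\dots,\tfrac\tau2p_t(y)\big\}\ ,&f_t(x)&=\min_y\big\{g_t(y)+\tfrac12\|x-y\|^2\big\}\ .
\end{align*}
The queries of round $t$ are answered using $f_t$. Let
\[
\mathcal S=\{y\in V_T: p_t(y)\leq0\text{ for }t=0,\dots,T\}\ .
\]
This set is too thin for the codebooks to approach. We defer that calculation to Appendix~\ref{app}.

\begin{lemma}\label{lem:avoid}
For $d$ sufficiently large in terms of $b$, $N$ and $M$, with positive probability no point of any codebook lies within distance $\tau$ of $\mathcal S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an outcome given by Lemma~\ref{lem:avoid} and let $f=f_T$. As the Moreau envelope of a convex function, $f$ is convex and $1$-smooth.

Consider a point $q\in V_t$ proposed in round $t$, and let $y=q-\nabla f_t(q)$ attain the minimum defining $f_t(q)$. The function $g_t$ is $\tau$-Lipschitz and depends only on the projection onto $V_t$. So $\|q-y\|\leq\tau$ and $y\in V_t$. The first fact gives $y\notin\mathcal S$, and the second gives $p_i(y)=0$ for all $i>t$. Hence $g_T(y)=g_t(y)>0$. Since $g_T\geq g_t$ everywhere, $y$ also attains the minimum defining $f(q)$. Therefore $f(q)=f_t(q)>0$ and $\nabla f(q)=\nabla f_t(q)$. The simulated runs are thus the true runs on $f$, and each reports a point of positive value.

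Finally, $\xs=\frac34r_0+\frac1{2\sqrt T}\sum_{t=1}^Tr_t$ has $\|\xs\|^2=13/16$ and $g_T(\xs)=-\varepsilon=\min g_T$. So $\xs$ minimizes $f$ and $\min f=-\varepsilon$. The claim follows from $\varepsilon=2^{-b}/\big(960\sqrt{2(b+2)T}\big)$.
\end{proof}

\begin{remark}
Rounding all coordinates with one common random threshold, drawn from a large finite set, makes the bias as small as desired. Theorem~\ref{thm:lower} still applies to such schemes. The speedup of the next section therefore needs randomness that grows with the dimension.
\end{remark}

\section{Random Rounding is Polynomially Better}\label{sec:rand}
The building block of our method is gradient descent with perturbed queries. Given a starting point $y$, a length $n\geq1$ and a stepsize $h\in(0,1]$, it iterates
\begin{equation}\label{eq:GD}
x_0=y\ ,\qquad x_{k+1}=x_k-\frac hL\nabla f(x_k+\eta_k)\ ,\qquad k=0,\dots,n-1\ .
\end{equation}
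We write $(v,a)=\GD(y,n,h)$ for its last iterate $v=x_n$ and its average $a=\frac1n\sum_{k=1}^nx_k$.

Let $\mathcal K$ be a closed convex set, possibly $\R^d$, with projection $\Pi$. Given $z_0\in\mathcal K$ and integers $K,n\geq1$, set $a_0=z_0$ and iterate for $j=1,\dots,K$:
\begin{equation}\label{eq:method}
\begin{aligned}
y_j&=\tfrac{j-1}{j+1}a_{j-1}+\tfrac2{j+1}z_{j-1}\ ,\\
(v_j,a_j)&=\GD\big(y_j,\,n,\,n^{-1/2}\big)\ ,\\
z_j&=\Pi\big(z_{j-1}+\tfrac j4(v_j-y_j)\big)\ .
\end{aligned}
\end{equation}
The method reports the average $\hat x$ of one more block, $\GD(a_K,\,Kn,\,K^{-1/2}n^{-3/4})$. In total it makes $2Kn$ perturbed queries. The outer loop is Nesterov's scheme~\cite{Nesterov} in the form used by~\cite{Lan}, except that it extrapolates along the displacement of a whole block.

\subsection{Improved Guarantees from Averaged Blocks}
\begin{theorem}\label{thm:main}
Let $f$ be convex and $L$-smooth, and let the perturbations have the law~\eqref{eq:eta}. For all $K,n\geq1$ and $u\in\mathcal K$,
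\begin{equation}\label{eq:main}
\E F(\hat x)-F(u)\leq L\left(\frac{4\|z_0-u\|^2+2\sigma^2}{K^2\sqrt n}+\frac{5K\sigma^2}n\right).
\end{equation}
\end{theorem}

For comparison, suppose the $n$ queries of each block were spent on a minibatch at $y_j$. The usual analysis would bound the error by a multiple of $L\big(\|z_0-u\|^2/K^2+K\sigma^2/n\big)$. In~\eqref{eq:main} the noise term is the same, and the distance term is smaller by a factor of $\sqrt n$. We first draw the consequences, leaving the proof to Section~\ref{sec:proof}.

\begin{corollary}\label{cor:rate}
Suppose $\|z_0-u\|\leq D$ and $\rho:=\sigma/D\leq1$. For each $N\geq2$, there are $K$ and $n$, depending only on $N$ and $\rho$, with $2Kn\leq N$ and
\[
\E F(\hat x)-F(u)=O\big(LD^2\,(N^{-2}+\rho^{6/7}N^{-5/7})\big)\ .
\]
\end{corollary}
\begin{proof}
Let $N_0=\lfloor N/2\rfloor$ and $\nu=(N_0^3\rho^2)^{2/7}\leq N_0$. Take $n=\lceil\nu\rceil$ and $K=\lfloor N_0/n\rfloor\geq N_0/(2n)$. Then
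\[
\frac1{K^2\sqrt n}\leq\frac{4(1+\nu)^{3/2}}{N_0^2}\qquad\text{and}\qquad\frac{K\rho^2}n\leq\frac{N_0\rho^2}{\nu^2}\ .
\]
Both $\nu^{3/2}/N_0^2$ and $N_0\rho^2/\nu^2$ equal $\rho^{6/7}N_0^{-5/7}$.
\end{proof}

Implementing the queries through the rounding~\eqref{eq:Q} gives the formal version of Theorem~\ref{thm:introA}, proved in Section~\ref{sec:bits}.

\begin{theorem}\label{thm:bits}
There is a universal constant $C$ with the following property. For all $d,N\geq1$ and $b\geq0$, some $b$-bit method with $N$ queries satisfies, for every $f\in\FLD$,
\[
\E f(q_{N+1})-\min f\leq CLD^2\big(N^{-2}+2^{-6b/7}N^{-5/7}+4^{-b}\big)\ .
\]
\end{theorem}

This method comes within a constant factor of the floor in Proposition~\ref{prop:floor} after $O(2^{8b/5})$ queries. By Theorem~\ref{thm:lower}, a deterministic method in high dimension needs $\Omega(2^{2b}/b)$ queries to do so. Table~\ref{tab} restates the comparison in terms of bits. For every $1<\beta<2$, our method attains the rate $N^{-\beta}$ with a constant fraction fewer bits than any deterministic method, as $N\to\infty$.

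\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Rate & Needed for the output & Sufficient, randomized & Needed, deterministic\\
\hline
$N^{-1}$ & $1/2$ & $1/2$ & $1/2$\\
$N^{-5/4}$ & $5/8$ & $5/8$ & $3/4$\\
$N^{-3/2}$ & $3/4$ & $11/12$ & $1$\\
$N^{-2}$ & $1$ & $3/2$ & $3/2$\\
\hline
$N^{-\beta}$ & $\beta/2$ & $\max\{\beta/2,\,(7\beta-5)/6\}$ & $\beta-1/2$\\
\hline
\end{tabular}
\caption{Bits per coordinate for a gap of $O(LD^2N^{-\beta})$ in high dimension, for $1\leq\beta\leq2$. Entries are multiples of $\log_2N$, up to lower-order terms.}\label{tab}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Dividing $f$ by $L$, we assume $L=1$. Bars denote expectations, as in $\bar x_k=\E x_k$. We first show that the iterates of a block fluctuate little about their means. We then show that the means follow gradient descent on $F$ almost exactly. The last two steps combine the blocks.

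\subsubsection{Rounding Errors Do Not Accumulate.}
\begin{lemma}\label{lem:lip}
Run~\eqref{eq:GD} from $x_0$ and $x_0'$ with arbitrary perturbations $(\eta_i)$ and $(\eta_i')$. Then
\[
\|x_k-x_k'\|^2\leq\|x_0-x_0'\|^2+h\sum_{i<k}\|\eta_i-\eta_i'\|^2\ .
\]
\end{lemma}
\begin{proof}
Let $r=x_k-x_k'$, $e=\eta_k-\eta_k'$ and $g=\nabla f(x_k+\eta_k)-\nabla f(x_k'+\eta_k')$. By~\eqref{eq:coco}, $\langle g,r+e\rangle\geq\|g\|^2$. Since $h\leq1$,
\[
\|r-hg\|^2\leq\|r\|^2+2h\langle g,e\rangle-h(2-h)\|g\|^2\leq\|r\|^2+h\|e\|^2\ .\qedhere
\]
\end{proof}

For a fixed starting point, it follows that every iterate $x_k$, and also the average $a$, is an $\ell$-Lipschitz function of all the underlying standard Gaussian variables jointly, where
\begin{equation}\label{eq:ell}
\ell^2=2hs^2\ .
\end{equation}
Note that $\ell$ does not grow with the number of steps.

\subsubsection{Fresh Noise Hides the Fluctuation.}
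The next lemma adapts the martingale coupling of~\cite{EMZ}.

\begin{lemma}\label{lem:couple}
Let $\phi\colon\R^p\to\R^d$ be $\ell$-Lipschitz, let $Z$ be standard Gaussian in $\R^p$, and put $\Delta=\phi(Z)-\E\phi(Z)$. Let $\xi$ be an independent standard Gaussian in $\R^d$. Then:
\begin{enumerate}
\item[(i)] $\E\|\Delta\|^2\leq\ell^2d$.
\item[(ii)] There are jointly distributed $Y$ and $Y'$, having the laws of $\Delta+s\xi$ and $s\xi$ respectively, with $\E\|Y-Y'\|^2\leq\ell^4d/(4s^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be independent standard Brownian motions in $\R^p$ and $\R^d$, and take $Z=B_1$ and $\xi=B_1'$. For $t<1$, the function $\phi_t(z)=\E\phi(z+\sqrt{1-t}\,Z)$ is smooth and $\ell$-Lipschitz. Let $\Gamma_t\in\R^{d\times p}$ be its Jacobian at $B_t$, so that $\Gamma_t\Gamma_t^T\preceq\ell^2I_d$. It\^o's formula for the martingale $\phi_t(B_t)$ gives $\Delta=\int_0^1\Gamma_t\,dB_t$. Part (i) follows from It\^o's isometry.

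For (ii), define
\[
\Sigma_t=\big(s^2I_d+\Gamma_t\Gamma_t^T\big)^{1/2}\ ,\qquad W_t=\int_0^t\Sigma_r^{-1}\big(\Gamma_r\,dB_r+s\,dB_r'\big)\ .
\]
The process $W$ is a continuous martingale with quadratic covariation $tI_d$. By L\'evy's characterization, it is a standard Brownian motion. Thus
\[
Y=\Delta+s\xi=\int_0^1\Sigma_t\,dW_t\qquad\text{and}\qquad Y'=sW_1
\]
have the required laws. The eigenvalues of $\Sigma_t-sI_d$ lie between $0$ and $\sqrt{s^2+\ell^2}-s\leq\ell^2/(2s)$. So
\[
\E\|Y-Y'\|^2=\int_0^1\E\|\Sigma_t-sI_d\|_{\mathrm F}^2\,dt\leq\frac{\ell^4d}{4s^2}\ .\qedhere
\]
\end{proof}

With $\ell$ as in~\eqref{eq:ell}, part (i) gives $2h\sigma^2$ and part (ii) gives $h^2\sigma^2$. The second power of $h$ is what produces the speedup.

\subsubsection{The Mean Trajectory is Inexact Gradient Descent.}
\begin{lemma}\label{lem:block}
Fix $y$ and let $(v,a)=\GD(y,n,h)$. Then $\E\|v-\bar v\|^2$ and $\E\|a-\bar a\|^2$ are at most $2h\sigma^2$. Moreover, for all $u\in\R^d$,
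\begin{equation}\label{eq:block}
F(\bar a)\leq F(u)+\frac{\|y-u\|^2-\|\bar v-u\|^2}{2nh}+\frac{h^2\sigma^2}2\ .
\end{equation}
\end{lemma}
\begin{proof}
The variance bounds follow from~\eqref{eq:ell} and Lemma~\ref{lem:couple}(i).

Fix $k<n$, and recall that $\eta_k$ is independent of $x_k$. Apply Lemma~\ref{lem:couple}(ii) to $\Delta=x_k-\bar x_k$, and add the same independent copy of $s\psi(\xi')$ to both $Y$ and $Y'$. This gives mean-zero vectors $U$ and $U'$ such that $\bar x_k+U$ has the law of $x_k+\eta_k$, $U'$ has the law of $\eta$, and $\E\|U-U'\|^2\leq h^2\sigma^2$. Define the affine function
\[
l_k(u)=\E\Big[f(\bar x_k+U)+\big\langle\nabla f(\bar x_k+U),\,u+U'-\bar x_k-U\big\rangle\Big]\ .
\]
Its gradient is $\E\nabla f(x_k+\eta_k)=(\bar x_k-\bar x_{k+1})/h$. Apply~\eqref{eq:smooth} to the points $\bar x_k+U$ and $u+U'$ and take expectations. Since $U'-U$ has mean zero, we obtain
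\[
l_k(u)\leq F(u)\leq l_k(u)+\tfrac12\|u-\bar x_k\|^2+\tfrac12h^2\sigma^2\qquad\text{for all }u\ .
\]
We use the upper bound at $\bar x_{k+1}$ together with $h\leq1$, and then the formula for $\nabla l_k$:
\begin{align*}
F(\bar x_{k+1})&\leq l_k(\bar x_{k+1})+\frac{\|\bar x_{k+1}-\bar x_k\|^2}{2h}+\frac{h^2\sigma^2}2\\
&=l_k(u)+\frac{\|\bar x_k-u\|^2-\|\bar x_{k+1}-u\|^2}{2h}+\frac{h^2\sigma^2}2\ .
\end{align*}
Now bound $l_k(u)$ by $F(u)$, average over $k=0,\dots,n-1$, and apply convexity of $F$.
\end{proof}

\subsubsection{Extrapolating Between Blocks.}
Let $h=n^{-1/2}$ and $m=nh=\sqrt n$, so that $h^2=h/m=1/n$. Define the weights
\[
\alpha_j=\frac{mj}4\ ,\qquad A_j=\sum_{i=1}^j\alpha_i=\frac{mj(j+1)}8\ .
\]
They satisfy $\alpha_j^2\leq A_jm/2$ and $A_jy_j=A_{j-1}a_{j-1}+\alpha_jz_{j-1}$. Let $\E_j$ denote expectation conditional on everything before block $j$. Put
\[
\bar a_j=\E_ja_j\ ,\qquad e_j=a_j-\bar a_j\ ,\qquad G_j=(y_j-\E_jv_j)/m\ ,
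\]
with $\bar a_0=a_0$ and $e_0=0$. In this notation,~\eqref{eq:block} states that for all $x$,
\[
F(\bar a_j)\leq F(x)+\langle G_j,y_j-x\rangle-\frac m2\|G_j\|^2+\frac{\sigma^2}{2n}\ .
\]
Add this inequality at $x=\bar a_{j-1}$ with weight $A_{j-1}$ and at $x=u$ with weight $\alpha_j$. Writing $\delta_j=F(\bar a_j)-F(u)$, we get
\begin{align}
A_j\delta_j-A_{j-1}\delta_{j-1}&\leq\big\langle G_j,\,A_{j-1}e_{j-1}+\alpha_j(z_{j-1}-u)\big\rangle-\frac{A_jm}2\|G_j\|^2+\frac{A_j\sigma^2}{2n}\nonumber\\
&\leq\alpha_j\langle G_j,z_{j-1}-u\rangle-\frac{A_jm}4\|G_j\|^2+\frac{A_j}m\|e_{j-1}\|^2+\frac{A_j\sigma^2}{2n}\ .\label{eq:primal}
\end{align}
The second line uses $A_{j-1}\leq A_j$ and $\|G_j\|\|e_{j-1}\|\leq\frac m4\|G_j\|^2+\frac1m\|e_{j-1}\|^2$.

The increment $\frac j4(v_j-y_j)$ has conditional mean $-\alpha_jG_j$. By Lemma~\ref{lem:block}, its conditional variance is at most $2h\sigma^2\alpha_j^2/m^2\leq A_j\sigma^2/n$. Since $\Pi$ is nonexpansive and fixes $u$,
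\begin{equation}\label{eq:dual}
\tfrac12\E_j\|z_j-u\|^2\leq\tfrac12\|z_{j-1}-u\|^2-\alpha_j\langle G_j,z_{j-1}-u\rangle+\frac{A_jm}4\|G_j\|^2+\frac{A_j\sigma^2}{2n}\ .
\end{equation}
Adding~\eqref{eq:primal} and~\eqref{eq:dual} cancels every term involving $G_j$. Lemma~\ref{lem:block} also gives $\E\|e_{j-1}\|^2/m\leq2\sigma^2/n$. Hence block $j$ increases $\E\big[A_j\delta_j+\frac12\|z_j-u\|^2\big]$ by at most $3A_j\sigma^2/n$. As $\sum_{j=1}^KA_j=A_K(K+2)/3\leq KA_K$, we conclude that
\begin{equation}\label{eq:outer}
\E F(\bar a_K)-F(u)\leq\frac{4\|z_0-u\|^2}{K^2\sqrt n}+\frac{3K\sigma^2}n\ .
\end{equation}

\subsubsection{Removing the Final Fluctuation.}
The bound~\eqref{eq:outer} concerns $\bar a_K$, whereas the method only knows $a_K$. The last block, with stepsize $h'=K^{-1/2}n^{-3/4}\leq1$, closes this gap. Condition on the first $K$ blocks and apply Lemma~\ref{lem:block} with $u=\bar a_K$. By smoothness of $F$ and the variance bound, the expected value of $F$ at $\hat x$ exceeds its value at the conditional mean of $\hat x$ by at most $h'\sigma^2$. Using $\E\|e_K\|^2\leq2\sigma^2/\sqrt n$, we find
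\[
\E F(\hat x)-\E F(\bar a_K)\leq\frac{\E\|e_K\|^2}{2Knh'}+\frac{(h')^2\sigma^2}2+h'\sigma^2\leq\frac52h'\sigma^2\leq\frac54\sigma^2\left(\frac1{K^2\sqrt n}+\frac Kn\right).
\]
The last inequality holds because $h'$ is the geometric mean of the two terms in parentheses. Adding~\eqref{eq:outer} proves~\eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:bits}}\label{sec:bits}
Let $\rho=2^{5-b}$ and $N'=\min\{N,\lfloor\rho^{-8/5}\rfloor\}$. The origin has gap at most $LD^2/2$. If $N'<2$, then $N=1$ or $b<6$, and reporting the origin suffices. So assume $N'\geq2$, which implies $\rho<1$.

Run the method~\eqref{eq:method} with $z_0=0$, $\mathcal K=\{x:\|x\|\leq D\}$ and $\sigma=\rho D$, taking $K$ and $n$ from Corollary~\ref{cor:rate} for the budget $N'$. Carry out each perturbed query at $x$ by querying $Q(x)$, and report $Q(\hat x)$, with fresh randomness each time. If a rounded point ever has norm above $5D$, abort and report the origin. Unused queries are made at the origin.

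\paragraph{Number of bits.} Each codebook consists of the origin and the points of one shifted grid with norm at most $5D$. The cubes of side $s$ centered at these grid points have disjoint interiors and lie in the ball of radius $5D+\sigma/2$. A ball of radius $R$ has volume at most $(2\pi e/d)^{d/2}R^d$. So the size of the codebook is at most
\[
1+\big(5.5\sqrt{2\pi e}/\rho\big)^d\leq1+(23/\rho)^d\leq(32/\rho)^d=2^{bd}\ .
\]

\paragraph{Error without aborting.} Consider the run in which the abort rule is ignored, and let $\xs\in\mathcal K$ minimize $f$. By Section~\ref{sec:round}, Corollary~\ref{cor:rate} and~\eqref{eq:Ff},
\[
\E f(Q(\hat x))-\min f=\E F(\hat x)-\min f=O\Big(LD^2\big((N')^{-2}+\rho^{6/7}(N')^{-5/7}+\rho^2\big)\Big)\ .
\]
If $N'=N$, this is the claimed bound. Otherwise $N'\geq\frac12\rho^{-8/5}$, and all three terms are $O(\rho^2)$.

\paragraph{Probability of aborting.} Let $\Xi$ be the sum of the squared norms of all the rounding errors in that run. There are at most $N'+1$ of them. Lemma~\ref{lem:lip} with $x_0'=\xs$ and $\eta_i'=0$ shows that a step of~\eqref{eq:GD} increases the squared distance to $\xs$ by at most $\|\eta_k\|^2$. Every $z_j$ is within $2D$ of $\xs$, and $y_j$, $a_j$ and $\hat x$ are convex combinations of earlier points. By induction, every iterate has squared distance at most $4D^2+\Xi$ from $\xs$. So if $\Xi\leq D^2$, every rounded point has norm at most $(\sqrt5+2)D<5D$, and the method does not abort.

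The quantity $\Xi/s^2$ is a sum of at most $(N'+1)d$ copies of $X^2$, where $X$ is a standard normal variable plus a uniform variable on $[-\frac12,\frac12]$. Markov's and Jensen's inequalities give
\[
\Pr(\Xi>D^2)\leq\frac{\E\,\Xi^5}{D^{10}}\leq\big((N'+1)\rho^2\big)^5\,\E X^{10}\leq32\rho^2\,\E X^{10}\ .
\]
Gaps are nonnegative, so aborting adds only $O(LD^2\rho^2)$ to the expected gap.\qed

\section{Extensions and Limitations}\label{sec:ext}
Restarting the method gives the same exponent for strongly convex functions. We state this for perturbed queries.

\begin{corollary}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\kappa=L/\mu$. For any $z_0$ and integer $r\geq1$, one can use $O(\kappa^{4/5}r)$ perturbed queries to find a point $x$ with
\[
\E f(x)-\min f\leq2^{-r}\big(f(z_0)-\min f\big)+14L\sigma^2\ .
\]
\end{corollary}
\begin{proof}
The function $F$ is $\mu$-strongly convex, so its minimizer $u$ has $\|z_0-u\|^2\leq2(F(z_0)-F(u))/\mu$. With $\mathcal K=\R^d$ and $K=n=\lceil(16\kappa)^{2/5}\rceil$, Theorem~\ref{thm:main} gives
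\[
\E F(\hat x)-F(u)\leq\tfrac12\big(F(z_0)-F(u)\big)+6L\sigma^2\ .
\]
Run the method $r$ times, each time from the previous output, and apply~\eqref{eq:Ff} at both ends.
\end{proof}

Thus an error floor of order $L\sigma^2$, with no dependence on $\kappa$, is compatible with a rate polynomially faster than that of constant-stepsize gradient descent.

Three questions remain open. First, we have not determined the randomized complexity at minimal precision. It lies between the classical $\Omega(1/\sqrt\epsilon)$ and our $O(1/\epsilon^{4/5})$. Second, our analysis shifts the grid before every query, and does not cover ordinary stochastic rounding to a fixed grid. Third, we do not know whether a polynomial speedup survives when the method's entire state, and not only its queries, is held to minimal precision.

{\small
\begin{thebibliography}{99}
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. \emph{Mathematical Programming}, 2024.
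\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146:37--75, 2014.
\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 48(3):1348--1382, 2020.
\bibitem{DBW} J.~C. Duchi, P.~L. Bartlett, and M.~J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22(2):674--701, 2012.
\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Annals of Probability}, 48(5):2494--2524, 2020.
\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1):1--14, 2015.
\bibitem{JH} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. \emph{arXiv:2611.30100}, 2026.
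\bibitem{Khaled} A.~Khaled, S.~Kale, A.~Douillard, C.~Jin, R.~Fergus, and M.~Zaheer. Understanding outer optimizers in local SGD: Learning rates, momentum, and acceleration. \emph{arXiv:2509.10439}, 2025.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133:365--397, 2012.
\bibitem{LKH} C.-Y. Lin, V.~Kostina, and B.~Hassibi. Differentially quantized gradient methods. \emph{arXiv:2002.02508}, 2020.
\bibitem{Liu} K.~Liu. Terminal and periodic extrapolation in gradient descent. \emph{arXiv:2612.21818}, 2026.
\bibitem{LG} A.~Luner and B.~Grimmer. On averaging and extrapolation for gradient descent. \emph{arXiv:2402.12493}, 2024.
\bibitem{MSSV} A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{arXiv:2203.15260}, 2022.
\bibitem{MT} P.~Mayekar and H.~Tyagi. Limits on gradient compression for stochastic optimization. \emph{arXiv:2001.09032}, 2020.
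\bibitem{Nesterov} Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Proceedings of the USSR Academy of Sciences}, 269:543--547, 1983.
\bibitem{Orvieto} A.~Orvieto, H.~Kersting, F.~Proske, F.~Bach, and A.~Lucchi. Anticorrelated noise injection for improved generalization. In \emph{International Conference on Machine Learning}, 2022.
\bibitem{Schuchman} L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12(4):162--165, 1964.
\bibitem{WS} B.~Woodworth and N.~Srebro. Open problem: The oracle complexity of convex optimization with limited memory. \emph{arXiv:1907.00762}, 2019.
\bibitem{SWALP} G.~Yang, T.~Zhang, P.~Kirichenko, J.~Bai, A.~G. Wilson, and C.~De~Sa. SWALP: Stochastic weight averaging in low-precision training. In \emph{International Conference on Machine Learning}, 2019.
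\bibitem{YL} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. \emph{arXiv:2609.09152}, 2026.
\end{thebibliography}}

\appendix
\section{Proof of Lemma~\ref{lem:avoid}}\label{app}
Symbols introduced here are local to this appendix. Fix a point $c$ of some codebook, and let $V_{-1}=E_0=\{0\}$ and $P_0=0$. Define
\[
\alpha_t=\langle c,r_t\rangle\ ,\qquad\beta_t=\|P_tc\|\ ,\qquad\delta_t=\operatorname{dist}(c,V_t)\ ,\qquad\omega_t=\frac{\delta_t}{\sqrt{\delta_t^2+\alpha_t^2}}\ ,
\]
with $\omega_t=1$ if the denominator vanishes. Almost surely $\omega_t>0$. By orthogonality, $\delta_{t-1}^2=\delta_t^2+\alpha_t^2+\beta_t^2$ for $t=0,\dots,T$. We show that $c$ can be close to $\mathcal S$ only if $\prod_t\omega_t$ is small, and then that this is unlikely.

Suppose $\|c-y\|\leq\tau$ for some $y\in\mathcal S$. Let $\gamma_t$ be the norm of the projection of $c-y$ onto $E_t+\R r_t$, so that $\sum_t\gamma_t^2\leq\tau^2$. For $t\geq1$, the inequality $p_t(y)\leq0$ gives $\beta_t\leq\theta|\alpha_t|+\sqrt2\gamma_t$. This also holds for $t=0$, as $\beta_0=0$. Hence $\beta_t^2\leq2\theta^2\alpha_t^2+4\gamma_t^2$. With $R_t=\delta_t^2+\tau^2$, Bernoulli's inequality yields
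\[
\frac{R_{t-1}}{R_t}\leq1+(1+2\theta^2)\frac{\alpha_t^2}{R_t}+\frac{4\gamma_t^2}{\tau^2}\leq\left(1+\frac{\alpha_t^2}{R_t}\right)^{1+2\theta^2}e^{4\gamma_t^2/\tau^2}\leq\omega_t^{-2(1+2\theta^2)}e^{4\gamma_t^2/\tau^2}\ .
\]
Since $p_0(y)\leq0$, we have $\|c\|+\tau\geq1/2$, and so $R_{-1}\geq1/8$. Since $y\in V_T$, we have $R_T\leq2\tau^2$. Multiplying over $t$ gives $\big(\prod_t\omega_t\big)^{1+2\theta^2}\leq4e^2\tau\leq2^{-(b+3)}$. As $1+2\theta^2=(b+3)/(b+2)$, this means
\begin{equation}\label{eq:prod}
\prod_{t=0}^T\omega_t\leq2^{-(b+2)}\ .
\end{equation}

Now let $\lambda=d-T(M+1)-3$, which is positive for large $d$. Given $r_0,\dots,r_{t-1}$, the vector $r_t$ is uniform on the unit sphere of a subspace of dimension $k\geq\lambda+3$. So either $\omega_t=1$, or $\omega_t$ is distributed as $\sqrt{1-X^2}$, where $X$ is one coordinate of a uniform unit vector in $\R^k$. The density of $X$ on $[-1,1]$ is at most $\sqrt{k/(2\pi)}\,(1-x^2)^{(k-3)/2}$. In both cases,
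\[
\E\big[\omega_t^{-\lambda}\mid r_0,\dots,r_{t-1}\big]\leq\sqrt d\ .
\]
By Markov's inequality,~\eqref{eq:prod} has probability at most $d^{(T+1)/2}2^{-(b+2)\lambda}$. The codebooks of all seeds together contain at most $MT2^{bd}$ points, and they do not depend on the vectors $r_t$. So the probability that one of these points lies within $\tau$ of $\mathcal S$ is at most
\[
MT\,d^{(T+1)/2}\,2^{(b+2)(T(M+1)+3)}\,4^{-d}\ ,
\]
which is below one for all sufficiently large $d$.\qed

\end{document}
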